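# Out-of-order splicing and the size of probabilistic splice graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A probabilistic splice graph (PSG) describes isoform frequencies with few parameters when splicing decisions are independent and are made in 5′–3′ order. Introns are often removed in other orders. We ask how much of this compactness survives when independence is kept and the order is dropped.

**Results:** We study a model in which each splice junction fires at an independent, continuously distributed time and is used if both of its splice sites remain. For genes with $n$ introns ($n$ large) and total variation error $2^{-n}\le\varepsilon\le 1/2$, the worst-case number of PSG parameters lies between $\exp(c\sqrt{n\ln(1/\varepsilon)})$ and $\exp(C\sqrt{n\ln(1/\varepsilon)}\,\ln^2 n)$. The lower bound holds for every PSG structure and uses only $2n$ junctions with exponential firing times. Exon graphs of arbitrary order need $\exp(\Omega(n))$ parameters in the worst case, at any fixed error below one. If each junction skips a bounded number of exons, a PSG of size polynomial in $n/\varepsilon$ always exists.

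**Supplementary information:** Full proofs follow the references.

## 1 INTRODUCTION

A gene can have exponentially many isoforms. LeGault and Dewey (2013) showed how to quantify them from RNA-Seq data without listing them, by modeling a transcript as a random path through a *probabilistic splice graph* (PSG). Each iteration of their algorithm takes time polynomial in the size of the graph and the number of alignments. The reach of the method therefore depends on which genes have small PSGs.

They give two reasons to expect small graphs. Processing events may be largely independent, and co-transcriptional splicing suggests treating them as occurring from 5′ to 3′. Remaining dependencies are handled by giving an exon several vertices, as in a higher order exon graph.

The second reason is only an approximation. Introns are often removed out of transcriptional order (de la Mata *et al.*, 2010; Drexler *et al.*, 2020), and the order can affect which exons are skipped (Takahara *et al.*, 2002). One might hope that independence of the splicing reactions is enough for a small PSG.

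A simple example shows the difficulty. Take two cassette exons on opposite sides of a central exon, and suppose that including either cassette leaves a slowly spliced intron behind. If both slow introns remain, a junction between them has time to remove the central exon. A transcript containing the central exon then almost never contains both cassettes, although all reactions have independent timing.

In this article, we determine the worst-case cost of such dependencies, up to logarithmic factors in the exponent. For a gene with $n$ introns and a fixed total variation error below one, we obtain three results.

First, independence is not enough. Some genes with $O(n)$ independently timed reactions require $\exp(\Omega(\sqrt n))$ parameters, whatever PSG structure is chosen.

Second, these genes are nearly the worst possible. Every gene in the model has an accurate PSG of size $\exp(O(\sqrt n\ln^2 n))$, whatever its junctions and their continuous firing time distributions.

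Third, this subexponential size cannot be reached by raising the order of an exon graph. Such graphs can require $\exp(\Omega(n))$ parameters.

### 1.1 Related work

PSGs originate with Chang *et al.* (2005) and Jenkins *et al.* (2006). Later network flow methods optimize over all isoform mixtures supported by a splice graph (Bernard *et al.*, 2014; Ma *et al.*, 2021). They represent the quantities that determine the read likelihood, whereas we are concerned with the distribution of full-length isoforms.

Kinetic models of competing splicing reactions are well established [e.g. Davis-Turak *et al.* (2018)]. Ours is a simple model of this kind, related to random sequential adsorption (Evans, 1993). We know of no earlier superpolynomial lower bound or subexponential upper bound on the PSGs that such models require.

The square root in our bounds comes from communication complexity. Babai *et al.* (1986) showed that deciding whether two independently drawn subsets of an $n$-element set are disjoint takes about $\sqrt n$ bits in the worst case. Bottesch *et al.* (2015), Andoni *et al.* (2025) and Hunter *et al.* (2026) sharpened the bound or its dependence on the error. Our lower bound embeds this problem in a splicing process, and Lemma S1 is a version of the argument of Babai *et al.* Cutting a generative model to bound its size is also standard [e.g. Martens and Medabalimi (2014)]. Our exon graph bound reflects the known hardness of disjointness for one-way communication (Kremer *et al.*, 1999).

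Our upper bound borrows the plan of shrinking the problem until one side is sparse from Babai *et al.*, and its greedy step resembles that of Kleitman and Winston (1982). A two-party protocol, however, handles a single cut of the gene, while a PSG must be Markovian at all cuts simultaneously. The new ingredients are a decomposition for continuous times whose terms factor over individual introns, and a recursion that joins these decompositions into one graph.

### 1.2 Splicing with independent clocks

A gene has exons $0,\dots,n$ and introns $1,\dots,n$, with intron $a$ between exons $a-1$ and $a$. For $a\le b$, the *junction* $[a,b]$ pairs the donor site of intron $a$ with the acceptor site of intron $b$. It *skips* exons $a,\dots,b-1$, and its *span* is $b-a+1$.

A *clock gene* consists of a set of junctions, including every $[a,a]$, and a real firing time $\tau_{ab}$ for each junction. The firing times are independent and have continuous distribution functions. Junctions are considered in order of firing time. If introns $a$ and $b$ are both present at time $\tau_{ab}$, then $[a,b]$ is *executed*, and all remaining material from intron $a$ through intron $b$ is removed. Otherwise nothing happens.

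The resulting isoform $X$ is the set of retained exons, and we denote its distribution by $P$. The span of the gene is the largest span of its junctions.

Exponential times give first-order reaction kinetics. Adding to $\tau_{ab}$ a fixed time at which intron $b$ is transcribed gives a co-transcriptional model. Strictly ordered times recover the usual exon graph.

**PROPOSITION 1.** *If $\tau_{ab}<\tau_{a'b'}$ almost surely whenever $a<a'$, then $P$ is the distribution of the first order exon graph with an edge from exon $a-1$ to exon $b$ for each junction $[a,b]$. Every choice of positive edge probabilities on this graph arises in this way.*

## 2 METHODS

We first fix our conventions for PSGs. We then express the dependence across a retained exon as an explicit function and approximate it by a short sum of products. Lastly, we construct the genes used in the lower bounds. All statements are proved in the Supplementary Material.

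### 2.1 PSG notation

A PSG is a directed acyclic graph with one source and one sink, in which the out-edges of each vertex other than the sink carry probabilities summing to one. Each vertex carries a possibly empty list of exons, and each source-to-sink path spells an increasing list. An exon may be carried by many vertices, and an isoform may be spelled by many paths. Empty internal vertices can be bypassed, which at most squares the number of edges.

We write $Q$ for the isoform distribution of a PSG and call the PSG *$\varepsilon$-accurate* if

$$d_{TV}(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|\le\varepsilon .$$

Its number of free parameters is $k=\sum_{v\ne\text{sink}}(\mathrm{outdegree}(v)-1)$.

A PSG is *deterministic* if each internal vertex carries one exon and no vertex has two successors carrying the same exon. Exon graphs of every order are deterministic, and in our setting the line graph is the first order exon graph. An unfactorized graph becomes deterministic, with no additional parameters, when common prefixes are merged.

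### 2.2 Cutting a gene at retained exons

For an interval $I$ of introns, the *process on $I$* uses only the junctions contained in $I$. Let $X_I$ be its set of retained exons interior to $I$, and let $s_a$ be the time at which intron $a$ disappears. We write $\mathbb E_I$ for expectation in this process and $P_I$ for the law of $s=(s_a)_{a\in I}$. Set $G_{ab}(z)=\Pr(\tau_{ab}>z)$, with $\tau_{ab}=\infty$ if $[a,b]$ is not a junction.

**PROPOSITION 2.** *Divide $I$ into consecutive nonempty intervals $I_1,\dots,I_r$, separated by the set of exons $Z$. Let*

$$K(s)=\prod G_{ab}(\min\{s_a,s_b\}),$$

*where the product is over junctions in $I$ whose end introns lie in different intervals. For every bounded measurable $f$,*

$$\mathbb E_I[f(X_I,s);\,Z\subseteq X_I]=(\mathbb E_{I_1}\otimes\cdots\otimes\mathbb E_{I_r})\big[f(X_{I_1}\cup\cdots\cup X_{I_r}\cup Z,\,s)\,K(s)\big].$$

Thus all dependence across a retained exon comes from the junctions that could have skipped it.

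### 2.3 Separating the two sides of a cut

A *product function* has the form $g(s)=\prod_a g_a(s_a)$, where each $g_a$ is measurable with values in $[0,1]$. We write $\|\mu\|$ for the total mass of a measure.

**PROPOSITION 3.** *Let $A$ and $B$ be sets of at most $d$ introns, where $d\ge2$ and $A$ lies to the left of $B$. Put*

$$K(s)=\prod_{a\in A,\,b\in B}G_{ab}(\min\{s_a,s_b\}).$$

*Let $\mu$ and $\nu$ be finite measures on $\mathbb R^A$ and $\mathbb R^B$, and suppose that the one-dimensional marginals of $\nu$ have no atoms. For $0<\delta<1$ and $D=\ln(2d/\delta)$, there is a family $\mathcal G$ of at most $\exp(O((\sqrt{dD}+D)\ln d))$ product functions such that*

$$\sum_{g\in\mathcal G}g\le K\ \text{ everywhere},\qquad \int\Big(K-\sum_{g\in\mathcal G}g\Big)\,d(\mu\times\nu)\le\delta\,\|\mu\|\,\|\nu\|.$$

*The implied constant is absolute.*

Because each term factors over single introns, reweighting by that term creates no new interaction within either side. The two sides can therefore be cut again.

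### 2.4 A family of hard genes

Fix an integer $m\ge2$ and numbers $p,p'\in[1/m,1/2]$. A *block* has $4m$ introns, grouped into pairs $(2j-1,2j)$ for $1\le j\le2m$. Set $p_j=p$ for $j\le m$ and $p_j=p'$ otherwise. The firing times are exponential, with the rates in Table 1.

**Table 1.** The junctions of a block

| Junction | Rate | Effect |
|---|---|---|
| $[2j-1,\,2j]$ | $1-p_j$ | Skips cassette exon $2j-1$ |
| $[2j-1,\,2j-1]$ | $p_j-m^{-4}$ | Leaves intron $2j$ behind |
| $[2j,\,2j]$ | $m^{-4}$ | Slowly removes intron $2j$ |
| $[2i,\,2m+2i]$, $1\le i\le m$ | $m^{-2}$ | Skips a stretch containing the *central exon* $2m$ |

We record the retained cassettes as two subsets of $\{1,\dots,m\}$:

$$x=\{i:2i-1\in X\},\qquad y=\{i:2m+2i-1\in X\}.$$

Let $\pi_p$ be the law of a random subset that includes each element independently with probability $p$. Let $\Delta_{p,p'}$ be $\pi_p\times\pi_{p'}$ conditioned on the two sets being disjoint.

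**PROPOSITION 4.** *The central exon is retained with probability $q\ge\frac12e^{-2pp'm}$. Given that it is retained, so are all even-numbered exons of the block, and the law of $(x,y)$ is within total variation distance $4/m$ of $\Delta_{p,p'}$.*

Our hard genes consist of $r$ independent blocks in series, with consecutive blocks sharing their boundary exon. Any remaining intron $a$ has only the junction $[a,a]$, of rate one. Such a gene has span $2m+1$ and at most $2n$ junctions.

## 3 RESULTS

For genes with $n$ introns and span at most $w\le n$, and for $0<\varepsilon<1$, we set

$$\Lambda=1+\ln\frac{n}{w\varepsilon}.$$

### 3.1 A lower bound for all PSG structures

**THEOREM 1.** *For every $0<\eta<1$ there are $c>0$ and $w_0$ such that the following holds whenever $w_0\le w\le n$ and $0<\varepsilon\le1-\eta$. There is a clock gene with $n$ introns and span at most $w$ for which every $\varepsilon$-accurate PSG has at least*

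$$\exp\big(c\min\{w,\sqrt{w\Lambda}\}\big)$$

*free parameters. The gene has at most $2n$ junctions, and its firing times are exponential with rates in $[w^{-4},1]$.*

For example, for large $n$ there is a gene specified by at most $2n$ rates such that every PSG with fewer than $\exp(c\sqrt n)$ parameters misplaces more than 99% of the isoform probability. This is an error of representation, so neither deeper sequencing nor longer reads can remove it.

### 3.2 A nearly matching upper bound

**THEOREM 2.** *There is an absolute constant $C$ such that, for $2\le w\le n$ and $0<\varepsilon<1$, every clock gene with $n$ introns and span at most $w$ has an $\varepsilon$-accurate PSG with at most*

$$\exp\big(C(\sqrt{w\Lambda}+\Lambda)\ln^2w\big)$$

*edges. This PSG generates only isoforms that have positive probability under $P$.*

In the range of Theorem 1, the two exponents agree to within a factor $O(\ln^2w)$ whenever $\Lambda\le w$. Let $S(n,w,\varepsilon)$ be the least number of free parameters that suffices for every clock gene with $n$ introns and span at most $w$. Substitution in the two theorems gives the following.

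**COROLLARY.**

1. *For large $n$ and $2^{-n}\le\varepsilon\le1/2$, with absolute constants $c,C>0$,*
$$c\sqrt{n\ln(1/\varepsilon)}\;\le\;\ln S(n,n,\varepsilon)\;\le\;C\sqrt{n\ln(1/\varepsilon)}\,\ln^2n .$$
2. *For fixed $w$, $S(n,w,\varepsilon)$ is at most polynomial in $n/\varepsilon$.*
3. *For fixed $0<\varepsilon<1$, $S(n,w,\varepsilon)$ is at most $n^{O((\ln\ln n)^2)}$ if $w=O(\ln n)$, and is superpolynomial in $n$ if $w/\ln n\to\infty$.*

There are at most $2^{n-1}$ isoforms, so the case $\varepsilon=2^{-n}$ also shows that exact representation takes $\exp(\Theta(n))$ parameters in the worst case.

### 3.3 Higher order exon graphs

**THEOREM 3.** *For every $0<\varepsilon<1$ there are $c>0$ and $w_0$ such that the following holds whenever $w_0\le w\le n$. There is a clock gene with $n$ introns, span at most $w$, at most $2n$ junctions and exponential firing times for which every $\varepsilon$-accurate deterministic PSG has at least $e^{cw}$ free parameters.*

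For $w=n$, the same gene has an accurate PSG of size $\exp(O(\sqrt n\ln^2n))$ by Theorem 2. The vertices of that PSG record information about when introns disappeared, which the preceding exons do not determine.

## 4 DISCUSSION

Within the clock model, the assumption of order is essential to the compactness of PSGs. Ordered splicing needs one edge per junction. Without order, the worst-case size at fixed error is $\exp(n^{1/2+o(1)})$, and it is exponential in $n$ for exon graphs. The quantity that controls the cost is the largest number of exons that a junction can skip.

Our lower bounds are asymptotic, their constants are not optimized, and they use long junctions with widely separated rates. We do not claim that any known gene attains them. For genes with only short skips, Theorem 2 supports the use of PSGs under a weaker assumption than 5′–3′ order.

Theorem 2 is an existence result. It does not provide a way to learn the graph from reads, and the graph need not be identifiable. The model also omits intron retention, alternative splice sites within exons and dependence between firing times.

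Two quantitative questions remain open. One is whether the factor $\ln^2w$ can be removed. The other is the correct size when $\Lambda$ is much larger than $w$, where our bounds do not match.

## SUPPLEMENTARY MATERIAL

We use the bounded differences inequality (McDiarmid, 1989). If a function $f$ of $m$ independent variables changes by at most $b$ when any one variable changes, then $\Pr(f\ge\mathbb Ef+z)\le\exp(-2z^2/(mb^2))$ for $z>0$.

### S1 Basic properties

**Fact 1.** *In a clock gene of span at most $w$, consecutive retained exons are at most $w$ apart.*

*Proof.* If two executed junctions share an intron, the later one has both end introns outside the earlier one and therefore contains it. Every intron is eventually removed, so the maximal executed junctions partition the introns. The retained exons are the boundaries of this partition. ∎

**Fact 2.** *In a PSG with $k$ free parameters, at most $k+1$ vertices carry any given exon.*

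*Proof.* No path contains two such vertices. In a spanning tree directed away from the source, the union of the paths to these vertices therefore has exactly these vertices as leaves. The number of leaves is one plus the sum, over the other vertices of this subtree, of the number of children minus one. This is at most $k+1$. ∎

**Proof of Proposition 1.** When the junctions starting at intron $a$ begin to fire, either that intron is gone or all of the introns $a,\dots,n$ are present. In the second case exon $a-1$ is retained and the earliest of these junctions is executed. Its identity is independent of all earlier choices, which gives the exon graph.

Conversely, given edge probabilities $\alpha$, take $\tau_{ab}=a+1-e^{-\xi_{ab}}$, where the $\xi_{ab}$ are independent exponential variables with rates $\alpha_{a-1,b}$. ∎

**Proof of Proposition 2.** Call the junctions in the product *crossing*. They are exactly the junctions in $I$ that skip an exon of $Z$. Using the same firing times, run the full process and the process without crossing junctions. The latter consists of independent processes on $I_1,\dots,I_r$. Let $s$ denote its removal times.

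The two processes agree until the full process first executes a crossing junction. Hence, almost surely, $Z\subseteq X_I$ if and only if $\tau_{ab}>\min\{s_a,s_b\}$ for every crossing junction, and in that case the processes agree throughout. Integrating over the crossing times gives the factor $K(s)$. ∎

**Proof of Proposition 4.** Apply Proposition 2 at the central exon. The crossing junctions are the long junctions $[2i,2m+2i]$. Without them, the $2m$ pairs evolve independently and all even-numbered exons are retained.

The three junctions of pair $j$ have total rate one. Its cassette is skipped with probability $1-p_j$, and given this event $s_{2j}$ is exponential with rate one. If the cassette is retained, then $s_{2j}=\tau_{2j,2j}$.

Each pair contains an end intron of exactly one long junction. Identifying sets with indicator vectors, we obtain

$$P(\text{central exon retained},\,x,\,y)=\prod_{i=1}^m\kappa(x_i,y_i),$$

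where $\kappa(x_i,y_i)$ is the probability that pairs $i$ and $m+i$ have the given outcomes and their long junction is not executed.

Let $\kappa_0$ be the product of the Bernoulli$(p)$ and Bernoulli$(p')$ laws with the mass at $(1,1)$ deleted. For an outcome other than $(1,1)$, the long junction can be executed only by firing before an exponential time of rate one. Thus $(1-m^{-2})\kappa_0\le\kappa\le\kappa_0$ on these outcomes. For the outcome $(1,1)$, it is executed unless one of two junctions of rate $m^{-4}$ fires before it. Thus $\kappa(1,1)\le2m^{-2}$.

It follows that

$$q=\|\kappa\|^m\ge(1-m^{-2})^m(1-pp')^m\ge\tfrac12e^{-2pp'm}.$$

Also $\sum|\kappa-\kappa_0|\le3m^{-2}$ and $\|\kappa_0\|\ge3/4$, so the normalized measures are within total variation distance $4m^{-2}$. Their $m$-fold products are within $4/m$. ∎

### S2 Proof of Theorem 1

**LEMMA S1.** *Let $6/m\le\theta\le1$. Suppose that $\mu$ and $\nu$ are measures of mass at most one on subsets of $\{1,\dots,m\}$, both bounded pointwise by $e^{\theta m/4}\pi_\theta$. Then*

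$$(\mu\times\nu)(x\cap y=\emptyset)\le e^{-\theta^2m/40}.$$

*Proof.* Denote the left side by $\beta$, and let $j=\lceil4/\theta\rceil\le5/\theta$. Write $U=x^1\cup\dots\cup x^j$. By Hölder's inequality,

$$\beta^j\le\int\mu(x\cap y=\emptyset)^j\,d\nu(y)=(\mu^{j}\times\nu)(U\cap y=\emptyset).$$

A union bound over the possible complements of $U$ gives

$$\mu^j(|U|\le m/2)\le e^{j\theta m/4}\,2^m\,e^{-j\theta m/2}\le(2/e)^m\le e^{-\theta m/4}.$$

If $|U|>m/2$, then $\nu(U\cap y=\emptyset)\le e^{\theta m/4}e^{-\theta m/2}$. Hence $\beta^j\le2e^{-\theta m/4}\le e^{-\theta m/8}$, and the claim follows. ∎

Consider a gene of $r$ blocks. Let $R$ be the event that the isoform contains some central exon, so that $P(R)\ge1-e^{-qr}$. On $R$, call the first block with a retained central exon the *leading block*, and let $(x,y)$ refer to that block.

If an event $F\subseteq R$ satisfies $Q(F)\le\beta Q(R)$ for some $\beta\in[0,1]$, then

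$$d_{TV}(P,Q)\ge P(R)\,\big(P(F\mid R)-\beta\big).\tag{1}$$

Indeed, $\mathbf 1_F-\beta\mathbf 1_R$ takes values in an interval of length one and has nonpositive mean under $Q$.

*The distinguishing event.* Let $6/m\le\theta\le1/3$, set $t=\theta^2m$, and take $p=p'=\theta/(1-\theta)$. Both marginals of $\Delta_{p,p}$ are then $\pi_\theta$, and $q\ge\frac12e^{-5t}$.

Fix a PSG with $k$ free parameters. For a vertex $v$ carrying the central exon of block $i$, condition on the event that the path visits $v$ and block $i$ is leading. We ignore such events of probability zero. The conditioning restricts only the part of the path up to $v$. That part determines $x$, and the part from $v$ onward determines $y$. Thus $x$ and $y$ are conditionally independent, with laws $\mu_{i,v}$ and $\nu_{i,v}$.

Let $H_i$ consist of the sets $x$ for which $\mu_{i,v}(x)>e^{\theta m/4}\pi_\theta(x)$ for some $v$. Define $H_i'$ in the same way from the $\nu_{i,v}$. By Fact 2, each has $\pi_\theta$-measure at most $(k+1)e^{-\theta m/4}$.

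Let $F$ be the event that there is a leading block $i$ and that $x\cap y=\emptyset$, $x\notin H_i$ and $y\notin H'_i$. Applying Lemma S1 to $\mu_{i,v}$ and $\nu_{i,v}$, restricted to the complements of $H_i$ and $H'_i$, gives $Q(F)\le e^{-t/40}Q(R)$. Under $P$ the blocks are independent, so Proposition 4 gives

$$P(F\mid R)\ge1-4/m-2(k+1)e^{-\theta m/4}.\tag{2}$$

*Choice of parameters.* Let $t_0=40\ln(8/\eta)$. Choose $C_1\ge1$ with $e^{-C_1(1-\eta)}\le\eta/2$, and let $C_2=2C_1e^{5t_0}$. Set

$$m=\Big\lfloor\frac{w}{8C_2}\Big\rfloor,\qquad r=\Big\lfloor\frac n{4m}\Big\rfloor,\qquad t=\min\Big\{\frac m9,\ t_0+\frac{\Lambda-1}5\Big\},\qquad\theta=\sqrt{t/m}.$$

If $w_0$ is large enough, then $t\ge t_0$, $4/m\le\eta/8$, $6/m\le\theta\le1/3$ and $2m+1\le w$. Moreover $r\ge C_2n/w$, so

$$qr\ge\tfrac12e^{-5t_0}\cdot\frac{w\varepsilon}n\cdot\frac{C_2n}w=C_1\varepsilon .$$

Since $1-e^{-C_1z}$ is concave in $z$ and $\varepsilon\le1-\eta$, we get $P(R)\ge\varepsilon(1-\eta/2)/(1-\eta)$.

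If $k+1\le(\eta/16)e^{\theta m/4}$, then (1) and (2) give

$$d_{TV}(P,Q)\ge\varepsilon\,\frac{(1-\eta/2)^2}{1-\eta}>\varepsilon .$$

Every $\varepsilon$-accurate PSG therefore has $k+1>(\eta/16)e^{\sqrt{tm}/4}$. As $t\ge\min\{m/9,\Lambda/5\}$, this proves the theorem for suitable $c$ and $w_0$. ∎

### S3 Proof of Theorem 3

Use $r$ blocks with $p=1/2$ and $p'=t/m$, where $t$ is a large constant and $m\ge2t$. Then $q\ge\frac12e^{-t}$. Under $\Delta_{p,p'}$:

- $x$ has law $\pi_{\bar p}$, where $\bar p=(1-p')/(2-p')\ge1/3$;
- given $x$, each element outside $x$ lies in $y$ independently with probability $t/m$;
- $|y|$ is binomial with mean in $[t/2,2t/3]$.

Call $y$ *typical* if $t/4\le|y|\le t$. By Chebyshev's inequality, $y$ is atypical with probability at most $11/t$.

Fix a deterministic PSG with $k$ free parameters. For a vertex $v$ carrying a central exon, let $\nu_v$ be the law of the set $y$ in that block for a path continuing from $v$. Define

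$$T_v=\{j:\nu_v(y\text{ is typical and }j\in y)>t^3/m\}.$$

Typical sets have at most $t$ elements, so $|T_v|\le m/t^2$. Let $Y_v$ be the family of typical sets disjoint from $T_v$, and put

$$f_v(x)=\nu_v(y\in Y_v,\ x\cap y=\emptyset).$$

Under $\pi_{\bar p}$, the mean of $f_v$ is at most $(2/3)^{t/4}$. Changing one coordinate of $x$ changes $f_v$ by at most $t^3/m$. With $\beta=(2/3)^{t/4}+1/t$, the bounded differences inequality gives

$$\pi_{\bar p}(f_v>\beta)\le e^{-2m/t^8}.\tag{3}$$

For an isoform in $R$, spell its exons from the source up to the central exon of the leading block. By determinism, this reaches at most one vertex $v$. Let $F\subseteq R$ be the event that either no vertex is reached, or

$$y\in Y_v,\qquad x\cap y=\emptyset,\qquad f_v(x)\le\beta .$$

Under $Q$ a vertex is always reached, and given the prefix, $y$ has law $\nu_v$. Hence $Q(F)\le\beta Q(R)$.

Under $P$, condition on the index of the leading block and on the outcomes of all earlier blocks. The vertex $v$, when it exists, is then a function of $x$. Under $\Delta_{p,p'}$, the set $y$ meets $T_{v(x)}$ with probability at most $(m/t^2)(t/m)=1/t$. Combining this with (3), Fact 2 and Proposition 4 gives

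$$P(F\mid R)\ge1-4/m-12/t-(k+1)e^{-2m/t^8}.$$

Let $\zeta=(1-\varepsilon)/5$. Choose $t$ so that $\beta+12/t\le\zeta$, then choose $r$ so that $\exp(-re^{-t}/2)\le\zeta$, and set $m=\lfloor w/(4r)\rfloor$. For large $w$ we have $m\ge2t$ and $4/m\le\zeta$, and the gene fits within $n$ introns and has span at most $w$.

If $k+1\le\zeta e^{2m/t^8}$, then (1) gives $d_{TV}(P,Q)\ge(1-\zeta)(1-3\zeta)>\varepsilon$. Since $t$ and $r$ depend only on $\varepsilon$, the theorem follows. ∎

### S4 Proof of Proposition 3

The claim is trivial if $A$ or $B$ is empty or if either measure is zero. Otherwise normalize $\mu$ and $\nu$, and draw $s_A\sim\mu$, $s_B\sim\nu$ and the times $\tau_{ab}$ independently. Define

$$u_{ab}=\begin{cases}\tau_{ab}&\text{if }\tau_{ab}\le s_a,\\ \infty&\text{otherwise,}\end{cases}\qquad\qquad u_b=\min_{a\in A}u_{ab}.$$

The array $u=(u_{ab})$ is independent of $s_B$. Call $(u,s_B)$ *good* if $s_b<u_b$ for all $b\in B$. Then $K(s)=\Pr(\text{good}\mid s)$.

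A *box* is a set of pairs $(u,s_B)$ defined by a separate condition on each row $(u_{ab})_{b\in B}$ and on each $s_b$. Given $s$, the rows are independent, and the law of row $a$ depends only on $s_a$. Hence $\Pr(\text{box}\mid s)$ is a product function. It suffices to find the stated number of disjoint boxes that contain only good pairs and miss good pairs of probability at most $\delta$.

We split boxes by *queries*. The query $(b,z)$ returns "no" if $u_b>z$. Otherwise it returns "yes" and the least $a$ with $u_{ab}\le z$. There are at most $d+1$ answers, and each defines a box. Let $\ell=\lceil\sqrt{dD}\,\rceil$.

*Stage 1: narrowing the values $u_b$.* We maintain bounds $z_b^-<u_b\le z_b^+$, initially $-\infty$ and $+\infty$. Say that $b$ is *open* for $s_B$ if $s_b>z^-_b$. Define

$$W=\{s_B: s_b\le z_b^+\text{ for all }b,\text{ and more than }\ell\text{ indices are open}\}.$$

Let $W_b$ be the subset of $W$ on which $b$ is open, and let $\Phi=\sum_b\nu(W_b)$. Then $\nu(W)\le\Phi\le d$. If $\ell\ge d$, the set $W$ is empty and this stage does nothing.

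While $\Phi>\delta/2$, choose $b$ with $\nu(W_b)\ge\Phi/d$, and choose $z$ so that $s_b\le z$ on exactly half of the mass of $W_b$. Such a $z$ exists because there are no atoms, and $z_b^-<z<z_b^+$. Make the query $(b,z)$.

- If the answer is no, set $z_b^-=z$. The set $W_b$ loses at least half its mass and no other $W_{b'}$ grows. Thus $\Phi$ is multiplied by at most $1-1/(2d)$.
- If the answer is yes, set $z_b^+=z$. The set $W$ loses mass at least $\Phi/(2d)$, and each lost point was counted more than $\ell$ times in $\Phi$. Thus $\Phi$ is multiplied by at most $1-\ell/(2d)$.

There are therefore at most $2dD+1$ queries, of which at most $Y=2dD/\ell+1$ are answered yes.

To count the answer sequences, imagine answering each query at random: no with probability $1-1/(2\ell)$, and otherwise yes with a uniformly chosen $a$. Every complete sequence has probability at least

$$(2\ell d)^{-Y}e^{-(2dD+1)/\ell}\ge(2e\ell d)^{-Y}.$$

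These probabilities sum to at most one. This stage thus produces at most $(2e\ell d)^Y=\exp(O(\sqrt{dD}\ln d))$ boxes when $\ell<d$, and one box otherwise.

*Stage 2: listing the open indices.* Split each box according to the set of open indices, and discard the parts with more than $\ell$ of them. This multiplies the number of boxes by at most $(d+1)^\ell$.

A discarded good pair has $s_b<u_b\le z_b^+$ for all $b$, so $s_B\in W$. The final set $W$ depends only on $u$ and has $\nu$-measure at most $\delta/2$. The discarded good pairs therefore have probability at most $\delta/2$. In each remaining box, every index that is not open satisfies $s_b\le z_b^-<u_b$.

*Stage 3: settling the open indices.* We treat the open indices one at a time, discarding boxes of probability zero as they arise. In one *round* for index $b$, let $z$ be a median of $s_b$ conditional on the current box. Split the box by the answer to $(b,z)$ and by whether $s_b\le z$.

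- If $s_b\le z<u_b$, the index is settled.
- If $u_b\le z<s_b$, the part contains no good pair and is discarded.
- Otherwise, another round is made for $b$.

Conditional on a box, $u$ and $s_B$ are independent and $s_b$ has no atoms. One of the first two cases therefore occurs with probability exactly $1/2$ in every round.

Stop after $T=4\ell+\lceil8D\rceil$ rounds in total, and keep only the boxes in which all open indices are settled. The probability of being unfinished is at most

$$\Pr\big(\mathrm{Bin}(T,\tfrac12)\le T/4\big)\le e^{-T/8}\le\delta/2 .$$

This stage multiplies the number of boxes by at most $(2d+2)^T$.

The kept boxes are disjoint, contain only good pairs and miss good pairs of probability at most $\delta$. Their number is at most $\exp(O((\sqrt{dD}+D)\ln d))$. ∎

### S5 Proof of Theorem 2

A *weighted graph* is defined like a PSG, but with arbitrary nonnegative edge weights. Its *measure* gives each set of exons the total weight of the paths that spell it. Parallel composition adds measures, and series composition multiplies them.

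For an interval $I$ and a product function $h$ on $\mathbb R^I$, define

$$M_{I,h}(x)=\mathbb E_I[h(s);\,X_I=x].$$

Each $s_a$ equals one of finitely many firing times. Hence the measure $hP_I$ has no atoms in its marginals, as Proposition 3 requires.

We first treat short intervals. The error is bounded by an expression linear in $h$, which lets us sum it over all terms of a decomposition without paying for their number.

**LEMMA S2.** *Let $|I|<2^j$, $0<\delta<1$ and $D=\ln(2^{j+1}/\delta)$. There is a measure $\Gamma_I$ on $\mathbb R^I$, independent of $\delta$ and of mass at most $\exp(O(j^2))$, with the following property. For every product function $h$, some weighted graph with at most $\exp(O(j\sqrt{2^jD}+j^2D))$ edges has a measure $M'$ satisfying*

$$M'\le M_{I,h},\qquad\|M_{I,h}-M'\|\le\delta\int h\,d\Gamma_I .$$

*Proof.* We use induction on $j$. For empty $I$, take one edge of weight one and $\Gamma_I=0$.

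Otherwise choose an intron with fewer than $2^{j-1}$ introns of $I$ on each side. Count the two exons flanking $I$ as retained. Each isoform then determines the interval $I_2$ that contains the chosen intron and lies between consecutive retained exons. Let $I_1$ and $I_3$ be the parts of $I$ to its left and right. There are at most $4^j$ choices of $I_2$, and $|I_1|,|I_3|<2^{j-1}$. We use subscripts $1,2,3$ for objects belonging to these intervals.

By Proposition 2, with empty intervals omitted, the part of $M_{I,h}$ corresponding to one choice is

$$(x_1,x_3)\mapsto(\mathbb E_1\otimes\mathbb E_2\otimes\mathbb E_3)\big[hK^{(1)}K^{(2)};\ X_1=x_1,\ X_2=\emptyset,\ X_3=x_3\big].\tag{4}$$

Here $K^{(1)}$ accounts for the junctions from $I_1$ to $I_2\cup I_3$, and $K^{(2)}$ for those from $I_2$ to $I_3$.

Apply Proposition 3 with $d=2^j$ to $K^{(1)}$, using the measures $h_1P_1$ and $h_2P_2\times h_3P_3$. Apply it also to $K^{(2)}$, using $h_2P_2$ and $h_3P_3$. Let $N_j$ be its bound on the size of each family. The pairwise products form a family $\mathcal G$ of at most $N_j^2$ product functions, with $\sum_{g\in\mathcal G}g\le K^{(1)}K^{(2)}\le1$.

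Replacing $K^{(1)}K^{(2)}$ by this sum in (4) loses mass at most $2\delta\int h\,d(P_1\times P_2\times P_3)$. What remains is

$$\sum_{g\in\mathcal G}\omega_g\,M_{I_1,h_1g_1}\otimes M_{I_3,h_3g_3},\qquad\omega_g=\mathbb E_2[h_2g_2;\,X_2=\emptyset]\le\int h_2g_2\,dP_2 .$$

Replace both factors of each term by their inductive approximations. The further loss for the term $g$ is at most

$$\delta\int hg\ d\big(\Gamma_{I_1}\times P_2\times P_3+P_1\times P_2\times\Gamma_{I_3}\big).$$

Because $\sum g\le1$, the required error bound holds with

$$\Gamma_I=\sum_{I_2}\big(2\,P_1\times P_2\times P_3+\Gamma_{I_1}\times P_2\times P_3+P_1\times P_2\times\Gamma_{I_3}\big).$$

This measure depends on neither $h$ nor $\delta$. Its mass is at most $\gamma_j$, where $\gamma_0=0$ and $\gamma_j=4^j(2+2\gamma_{j-1})$. Thus $\gamma_j\le\exp(O(j^2))$.

To build the graph for one term, connect in series an edge of weight $\omega_g$, the graph for $I_1$, a vertex carrying the separating exons and the graph for $I_3$. Place all terms, for all choices of $I_2$, in parallel. The number of edges satisfies $e_j\le4^jN_j^2(2e_{j-1}+4)$, so

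$$\ln e_j=O\Big(\sum_{i\le j}i\,\big(\sqrt{2^iD}+D\big)\Big)=O\big(j\sqrt{2^jD}+j^2D\big).\qquad∎$$

We now divide the whole gene into intervals of length $O(w)$.

*Choosing the cuts.* Let $r\ge0$ be the largest integer with $(2r+1)w\le n$. For $1\le i\le r$, let $c_i=c_i(X)$ be the first retained exon with index at least $2iw$. By Fact 1, $2iw\le c_i<(2i+1)w$.

Set $c_0=0$ and $c_{r+1}=n$, and let $I_i$ consist of introns $c_i+1,\dots,c_{i+1}$. Each $I_i$ is nonempty and has fewer than $3w$ introns, and all but possibly the last have more than $w$. A junction that skips $c_i$ therefore lies in $I_{i-1}\cup I_i$ and skips no other cut.

*Decomposing at the cuts.* For each exon $0<c<n$, let $K_c$ be the function in Proposition 2 for the single cut $c$. It depends only on the nearest $w$ introns on each side. Apply Proposition 3 to these introns with $d=w$, taking $\mu$ and $\nu$ to be the corresponding marginals of $P_{[1,c]}$ and $P_{[c+1,n]}$. This gives a family $\mathcal G_c$ with sum $K_c'\le K_c$. Write each member as $g=g^-g^+$, where the factors involve the introns to the left and right of $c$.

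With the convention $0/0=1$, define

$$M(x)=\mathbb E\Big[\prod_{i=1}^r\frac{K'_{c_i}(s)}{K_{c_i}(s)};\ X=x\Big].$$

Then $M\le P$, and Proposition 2 gives

$$1-\|M\|\le\sum_c\mathbb E\Big[1-\frac{K'_c}{K_c};\ c\in X\Big]=\sum_c\int(K_c-K_c')\,d\big(P_{[1,c]}\times P_{[c+1,n]}\big)\le n\delta .\tag{5}$$

Applying Proposition 2 at all $r$ cuts together gives

$$M=\sum_{(c_1,g_1),\dots,(c_r,g_r)}L_0\otimes L_1\otimes\cdots\otimes L_r,$$

where $g_i\in\mathcal G_{c_i}$ and the exons $c_0,\dots,c_{r+1}$ are added to each isoform. Here $L_i$ is the measure $M_{I_i,\,g_i^+g_{i+1}^-}$, with $g_0=g_{r+1}=1$. For $i<r$, it is restricted to sets containing no exon $c$ with $2(i+1)w\le c<c_{i+1}$.

*Building the graph.* The measure $L_i$ depends only on $i$, $(c_i,g_i)$ and $(c_{i+1},g_{i+1})$. For $0\le i\le r+1$, create a vertex carrying exon $c_i$ for each possible triple $(i,c_i,g_i)$. Between each two vertices in consecutive layers, insert the graph given by Lemma S2, with $j=\lceil\log_2(3w)\rceil$. Impose the restriction on $L_i$ by giving weight zero to all edges into vertices that carry a forbidden exon.

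The inserted graph has a measure $L'_i\le L_i$ with

$$\|L_i-L_i'\|\le\delta\int g_i^+g_{i+1}^-\,d\Gamma_{I_i}.$$

The whole graph has a measure $M'\le M$ with

$$\|M-M'\|\le\sum_{i=0}^r\ \sum_{(c_1,g_1),\dots,(c_r,g_r)}\|L_i-L'_i\|\prod_{l\ne i}\|L_l\|.\tag{6}$$

*Bounding the loss.* Fix $i$, $(c_i,g_i)$ and $(c_{i+1},g_{i+1})$. The sum of $\prod_{l<i}\|L_l\|$ over all earlier choices is at most $\int g_i^-\,dP_{[1,c_i]}$. To see this, first sum over $g_1,\dots,g_{i-1}$, which produces the factors $K'_{c_l}\le K_{c_l}$. Proposition 2 on $[1,c_i]$ then bounds each remaining term by the expectation of $g_i^-$ on the event that the earlier cuts are $c_1,\dots,c_{i-1}$. These events are disjoint.

In the same way, the sum of $\prod_{l>i}\|L_l\|$ over all later choices is at most $\int g_{i+1}^+\,dP_{[c_{i+1}+1,n]}$. An empty interval contributes a factor of one.

Now sum over $g_i$ and $g_{i+1}$, setting $K'_0=K'_n=1$. Each triple $(i,c_i,c_{i+1})$ contributes to (6) at most

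$$\delta\int K'_{c_i}K'_{c_{i+1}}\,d\big(P_{[1,c_i]}\times\Gamma_{I_i}\times P_{[c_{i+1}+1,n]}\big)\le\delta\gamma_j .$$

There are at most $(r+1)w^2\le nw$ triples. Together with (5), this gives $1-\|M'\|\le n\delta(1+w\gamma_j)$. We take

$$\delta=\frac{\varepsilon}{n(1+w\gamma_j)},$$

so that $\|M'\|\ge1-\varepsilon$.

*Counting edges.* Since $j=O(\ln w)$, every value of $D$ used above is $O(\Lambda+\ln^2w)$. There are at most $nw\max_c|\mathcal G_c|^2$ inserted graphs, and $\ln n\le\Lambda+\ln w$. The logarithm of the number of edges is therefore

$$O\Big(\sqrt{w(\Lambda+\ln^2w)}\,\ln w+(\Lambda+\ln^2w)\ln^2w\Big)=O\big((\sqrt{w\Lambda}+\Lambda)\ln^2w\big),$$

where we used $\Lambda\ge1$ and $\ln^2w=O(\sqrt w)$.

*Normalizing.* Delete all vertices and edges that lie on no source-to-sink path of positive weight. Let $\sigma(v)$ be the total weight of the paths from $v$ to the sink, and multiply the weight of each edge $(v,v')$ by $\sigma(v')/\sigma(v)$. The result is a PSG with distribution $Q=M'/\|M'\|$.

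Both $P$ and $Q$ dominate $M'$, so $d_{TV}(P,Q)\le1-\|M'\|\le\varepsilon$. Since $M'\le P$, every isoform generated by this PSG has positive probability under $P$. ∎
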